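# A Short Convergence Proof for a Corrected Inertial Algorithm for Common Solutions to Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hammad, ur Rehman and De la Sen stated that a parallel inertial subgradient extragradient algorithm converges strongly to the common solution of finitely many variational inequalities that is nearest to the starting point. We show that this theorem is false as stated, so it cannot be proved at full strength. We then prove a corrected theorem for monotone Lipschitz operators with a common solution in a real Hilbert space. The corrections are to restore a missing term in the cutting half-spaces, to retain earlier cuts, and to require $\sum\lambda_n^2=\infty$ of the step sizes $\lambda_n\in(0,1/(2L))$. Examples show that none of the three can simply be omitted. The original summability condition on the inertial terms is not needed. The proof is short and uses only elementary properties of the metric projection.

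**Keywords:** variational inequality; common solution; subgradient extragradient method; inertial method; shrinking projection; counterexample

## 1. Introduction

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $A:H\to H$ an operator. The variational inequality problem, which goes back to Hartman and Stampacchia [1], asks for $p\in K$ such that
$$\langle Ap,v-p\rangle\ge0\quad\text{for all }v\in K.\tag{1}$$
Its solution set is denoted by $VI(A,K)$.

For monotone Lipschitz $A$, Korpelevich [2] introduced the extragradient method
$$y_n=P_K(x_n-\lambda Ax_n),\qquad x_{n+1}=P_K(x_n-\lambda Ay_n).$$
Censor, Gibali and Reich [3] replaced the second projection by a projection onto a half-space containing $K$. Their method converges weakly. One way to force strong convergence is the shrinking projection method of Takahashi, Takeuchi and Kubota [4], which projects a fixed point of $H$ onto a decreasing sequence of convex sets.

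The common solution problem [5] asks for a point of
$$S=\bigcap_{i=1}^N VI(A_i,K_i).$$
Hieu [6] gave parallel and cyclic subgradient extragradient methods for it. Hammad, ur Rehman and De la Sen [7] added inertia, under the following assumptions.

**(H)** The sets $K_1,\dots,K_N\subset H$ are closed and convex, the operators $A_1,\dots,A_N:H\to H$ are monotone and $L$-Lipschitz, and $S\ne\emptyset$. Moreover $x_0,x_1\in H$, $\lambda_n\in(0,\frac1{2L})$ and $\theta_n\in[0,1)$.

In our notation, their algorithm computes, for $n\ge1$,
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n^i=P_{K_i}(w_n-\lambda_nA_iw_n),\\
T_n^i=\{v\in H:\langle w_n-\lambda_nA_iw_n-y_n^i,\,v-y_n^i\rangle\le0\},\\
z_n^i=P_{T_n^i}(w_n-\lambda_nA_iy_n^i).
\end{cases}\tag{2}$$
It then takes $x_{n+1}$ to be the projection of $x_1$ onto the intersection over $i$ of the cuts
$$D_n^i=\{v\in H:\|z_n^i-v\|^2\le\|x_n-v\|^2+\lambda_nL\theta_n^2\|x_n-x_{n-1}\|^2\}.\tag{3}$$
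Theorem 1 of [7] asserts that $x_n\to P_Sx_1$ whenever (H) holds and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. The statement does not retain earlier cuts, but its proof assumes that they are retained. We call these the *printed reading* and the *nested reading*.

**The assertion is false under both readings.** Our aim is therefore to prove a corrected version as simply as possible. We use the cut $\|z_n^i-v\|\le\|w_n-v\|$, retain earlier cuts, and add $\sum\lambda_n^2=\infty$ to (H). The last condition holds for every constant step size.

The closest correct results known to us are those of Tan, Zhou and Qin [8] and of Alves et al. [9]. They treat related inertial projection methods for monotone inclusions, with step sizes bounded away from zero, and they already need no summability of the inertial terms. Their proofs, like the argument in [7], pass through weak cluster points and maximal monotonicity. The proof below needs neither.

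Section 2 contains the only lemma. Section 3 proves the convergence theorems, and Section 4 gives the counterexamples. Section 5 compares the proof with earlier ones and credits the ideas it borrows.

## 2. Definition and Necessary Lemma

**Definition 1.** An operator $A:H\to H$ is

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;

(ii) *$L$-Lipschitz*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

The metric projection $P_C$ onto a nonempty closed convex set $C$ is 1-Lipschitz and satisfies
$$\langle x-P_Cx,\,v-P_Cx\rangle\le0\qquad(x\in H,\ v\in C).\tag{4}$$
Expanding a square in (4) gives
$$\|v-P_Cx\|^2\le\|v-x\|^2-\|P_Cx-x\|^2\qquad(x\in H,\ v\in C).\tag{5}$$
If $T=\{v:\langle a,v-y\rangle\le0\}$, then $P_T(y+a)=y$, and $x-P_Tx$ is a nonnegative multiple of $a$ for every $x$. This includes the case $a=0$, where $T=H$.

**Lemma 1.** *Let $K$ be nonempty, closed and convex, let $A$ be monotone and $L$-Lipschitz, and let $0<\lambda\le\frac1{2L}$. For $w\in H$, put*
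$$y=P_K(w-\lambda Aw),\quad a=w-\lambda Aw-y,\quad T=\{v:\langle a,v-y\rangle\le0\},\quad z=P_T(w-\lambda Ay).$$
*Then*

(i) $\|w-y\|\le2\|w-z\|$;

(ii) $\|z-p\|\le\|w-p\|$ *for every* $p\in VI(A,K)$.

**Proof.** Since $y=P_T(y+a)=P_T(w-\lambda Aw)$, both $y$ and $z$ are projections onto $T$. Hence
$$\|z-y\|\le\lambda\|Aw-Ay\|\le\tfrac12\|w-y\|.\tag{6}$$
The triangle inequality now gives (i).

Since $z=P_T(w-\lambda Ay)$, we have $w-z=\lambda Ay+ta$ for some $t\ge0$. Monotonicity and (1) give $\langle Ay,y-p\rangle\ge\langle Ap,y-p\rangle\ge0$, and (4) gives $\langle a,y-p\rangle\ge0$. Thus $\langle w-z,y-p\rangle\ge0$. Together with (6), this yields
$$\|w-p\|^2-\|z-p\|^2=\|w-y\|^2-\|z-y\|^2+2\langle w-z,y-p\rangle\ge0.\qquad\square$$

## 3. Main Theorems

**Theorem 1 (corrected parallel algorithm).** *Assume (H) and $\sum\lambda_n^2=\infty$. Put $C_1=H$, compute (2), and set*
$$C_{n+1}=\{v\in C_n:\|z_n^i-v\|\le\|w_n-v\|,\ i=1,\dots,N\},\qquad x_{n+1}=P_{C_{n+1}}x_1.\tag{7}$$
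*Then the algorithm is well defined, and $\{x_n\}$, $\{y_n^i\}$ and $\{z_n^i\}$ converge strongly to $P_Sx_1$, the unique point of $S$ nearest to $x_1$.*

**Proof.** We proceed in three steps.

**Step 1. The sequence $\{x_n\}$ converges.** After squaring, each inequality in (7) is affine in $v$. So the sets $C_n$ are closed and convex, and by Lemma 1(ii) they contain $S$. Hence $x_n=P_{C_n}x_1$ is defined for all $n\ge1$. With $\rho_n=\|x_n-x_1\|^2$, inequality (5) reads
$$\|v-x_n\|^2\le\|v-x_1\|^2-\rho_n\qquad(v\in C_n).\tag{8}$$
Taking $v\in S$ shows that $\{\rho_n\}$ is bounded. Taking $v=x_m$ with $m\ge n$ gives
$$\|x_m-x_n\|^2\le\rho_m-\rho_n.$$
Thus $\{\rho_n\}$ is nondecreasing and convergent, and $\{x_n\}$ is a Cauchy sequence. Call its limit $u$. By telescoping, the numbers $d_n=\|x_{n+1}-x_n\|$ satisfy $\sum d_n^2<\infty$.

**Step 2. The limit belongs to $S$.** Fix $i$. Since $x_{n+1}\in C_{n+1}$,
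$$\|z_n^i-x_{n+1}\|\le\|w_n-x_{n+1}\|\le d_n+d_{n-1}.\tag{9}$$
Lemma 1(i) then gives
$$\|w_n-y_n^i\|\le2\|w_n-z_n^i\|\le4(d_n+d_{n-1}).\tag{10}$$
So $w_n$, $y_n^i$ and $z_n^i$ all tend to $u$, and $u\in K_i$. Also $\sum\|w_n-y_n^i\|^2<\infty$ while $\sum\lambda_n^2=\infty$, so $(w_n-y_n^i)/\lambda_n\to0$ along a subsequence. For every $v\in K_i$, inequality (4) gives
$$\langle A_iw_n,\,v-y_n^i\rangle\ge\Big\langle\frac{w_n-y_n^i}{\lambda_n},\,v-y_n^i\Big\rangle.$$
Passing to the limit along that subsequence yields $\langle A_iu,v-u\rangle\ge0$. As $i$ was arbitrary, $u\in S$.

**Step 3. The limit is the nearest solution.** For $p\in S$, put $v=p$ in (8) and let $n\to\infty$:
$$\|p-u\|^2+\|u-x_1\|^2\le\|p-x_1\|^2.$$
So every other point of $S$ is strictly farther from $x_1$ than $u$ is. $\square$

**Theorem 2 (corrected cyclic algorithm).** *Assume (H), and write $[n]=(n\bmod N)+1$. At iteration $n$, use only the index $i=[n]$ in (2) and (7). If*
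$$\sum_{n:\,[n]=i}\lambda_n^2=\infty\qquad\text{for each }i=1,\dots,N,$$
*then the algorithm is well defined and $x_n\to P_Sx_1$ strongly.*

**Proof.** Steps 1 and 3 are unchanged. In Step 2, for each fixed $i$, let $n$ run only through the integers with $[n]=i$. $\square$

The same argument shows what can be retained of the original cuts (3).

**Theorem 3 (original cuts, nested reading).** *Assume (H) and $\sum\lambda_n^2=\infty$. Put $C_1=H$, compute (2), and set*
$$C_{n+1}=C_n\cap\bigcap_{i=1}^ND_n^i,\qquad x_{n+1}=P_{C_{n+1}}x_1.$$
*Suppose that the iteration is defined for all $n$ and that $\bigcap_nC_n\neq\emptyset$. Then $\{x_n\}$ converges strongly to a point $u\in S$. Moreover, $u=P_Sx_1$ if and only if $P_Sx_1\in C_n$ for all $n$.*

**Proof.** Step 1 applies with a point of $\bigcap_nC_n$ in place of a point of $S$. Since $x_{n+1}\in D_n^i$ and $\lambda_nL\theta_n^2\le1$, we have $\|z_n^i-x_{n+1}\|^2\le d_n^2+d_{n-1}^2$. So both distances in (9) are still at most $d_n+d_{n-1}$. Hence (10) holds, and Step 2 gives $u\in S$.

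The sets $C_n$ are closed and decreasing, so $u$ lies in all of them. This proves necessity. Conversely, if $p=P_Sx_1$ lies in every $C_n$, then (8) gives $\|p-u\|^2\le\|p-x_1\|^2-\|u-x_1\|^2\le0$. $\square$

**Remark 1.**

(i) Monotonicity is used only to obtain $\langle A_iy,y-p\rangle\ge0$ for $y\in K_i$ and $p\in S$. Theorems 1 and 2 therefore also hold for pseudomonotone $L$-Lipschitz operators, meaning those for which $\langle A_ip,y-p\rangle\ge0$ implies $\langle A_iy,y-p\rangle\ge0$.

(ii) In Theorems 1 and 2, any bounded real sequence $\{\theta_n\}$ is allowed. Only the constants in (9) and (10) change.

## 4. Numerical Examples

All computations below are exact. Each example has $L=1$ and satisfies (H). Whenever the sequence is defined, it also satisfies $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. We omit the index $i$ when $N=1$. Note that the cuts in (3) and (7) coincide when $\theta_n=0$.

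**Example 1 (the cuts (3) can remove the required limit).** Take $N=1$, $H=K=\mathbb R$, $A=0$, $\lambda_n=\frac14$, $\theta_n=\frac12$, $x_0=-1$ and $x_1=0$. Then $S=\mathbb R$ and $P_Sx_1=0$.

Put $\delta_n=x_n-x_{n-1}$, so that $z_n=w_n=x_n+\delta_n/2$. If $\delta_n>0$, then
$$D_n=\Big\{v:\big(x_n+\tfrac{\delta_n}2-v\big)^2\le(x_n-v)^2+\tfrac{\delta_n^2}{16}\Big\}=\Big[x_n+\tfrac3{16}\delta_n,\ \infty\Big).$$
By induction, these half-lines decrease and $\delta_{n+1}=\frac3{16}\delta_n$, with $\delta_1=1$. Under either reading,
$$x_n\to\sum_{k\ge1}\Big(\frac3{16}\Big)^k=\frac3{13}\ne P_Sx_1.$$

The next iterate may even fail to exist. Keep $\lambda_n$ and $\theta_n$, and take $N=2$, $K_1=\mathbb R$, $K_2=\{0\}$, $A_1=A_2=0$, $x_0=-1$ and $x_1=1$. Then $S=\{0\}$, $z_1^1=2$ and $z_1^2=0$. The cuts $D_1^1=[\frac{11}8,\infty)$ and $D_1^2=(-\infty,\frac58]$ are disjoint.

**Example 2 (a step size condition is needed).** Take $N=1$, $H=K=\mathbb R$, $Ax=x$, $\theta_n=0$ and $x_0=x_1=1$, so that $S=\{0\}$. Let $\{\lambda_n\}\subset(0,\frac12)$ be any summable sequence.

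Here $z_n=(1-\lambda_n(1-\lambda_n))x_n$. For $x_n>0$, the cut is $(-\infty,\frac12(x_n+z_n)]$. Whether or not earlier cuts are retained, induction gives
$$x_{n+1}=\prod_{k=1}^n\Big(1-\tfrac12\lambda_k(1-\lambda_k)\Big).$$
This product has a positive limit, which is not a solution.

**Example 3 (earlier cuts cannot simply be discarded).** Take $N=1$ and $H=K=\mathbb C$, viewed as $\mathbb R^2$. Let $Ax=\mathrm ix$, $\theta_n=0$ and $x_0=x_1=1$. The operator $A$ is monotone and 1-Lipschitz, and $S=\{0\}$. We use the printed reading $x_{n+1}=P_{D_n}x_1$ and choose $\lambda_n\in\{\frac18,\frac38\}$ recursively.

From (2),
$$x_n-z_n=\lambda_n(\lambda_n+\mathrm i)x_n.$$
If $x_n=0$, then $D_n=H$ and $x_{n+1}=1$ for either choice of $\lambda_n$. Otherwise $D_n$ is a half-plane with normal $x_n-z_n$, so $x_{n+1}$ lies on the line through $1$ with direction $(\lambda_n+\mathrm i)x_n$.

The lines for the two choices of $\lambda_n$ meet at the fixed angle $\alpha=\arctan\frac38-\arctan\frac18>0$. At least one of them makes an angle of at least $\alpha/2$ with the real axis, and we choose that one. Its distance from $0$ is at least $\sin(\alpha/2)$. Hence $|x_n|\ge\sin(\alpha/2)$ for all $n\ge1$, and $\{x_n\}$ does not converge to the unique solution.

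## 5. Discussion

(i) *The errors in [7].* Example 1 comes from inequality (7) of that paper, which drops the last term of the identity
$$\|w_n-v\|^2=\|x_n-v\|^2+\theta_n^2\|x_n-x_{n-1}\|^2+2\theta_n\langle x_n-v,\,x_n-x_{n-1}\rangle.$$
That term can be positive. Our cut uses the whole right-hand side. Example 2 comes from Step 5 there, which divides a null sequence by $\lambda_n$ without a lower bound on $\lambda_n$. Example 3 comes from Steps 3 and 4 there, which use a nesting that the printed algorithm does not provide.

(ii) *The corrections.* Each example violates just one of our three corrections, so none can simply be omitted. For $N=1$, the cyclic algorithm of [7] is the nested reading of the parallel one. Examples 1 and 2 therefore refute Theorem 2 of [7] as well. Retaining the cuts has a computational cost, since $C_{n+1}$ in (7) is described by up to $nN$ linear inequalities.

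(iii) *What is simpler.* The usual argument proves a Fejér inequality with a quantitative remainder and uses that remainder to bound $\|w_n-y_n^i\|$. Here the bound comes from (6) and the triangle inequality, and Lemma 1(ii) reduces to checking signs. Strong convergence is established before the limit is identified, so continuity of $A_i$ suffices to identify it. This removes the need for Minty's lemma, maximal monotonicity, weak compactness and the Kadec–Klee property. Even the convexity of $S$ is not used.

(iv) *What is borrowed.* Lemma 1(ii) is a weak form of the basic inequality of [3]. Its proof follows the inexact proximal viewpoint of Solodov and Svaiter [10]. A similar sign argument for Tseng's step appears in [8], and an analogue of (10) appears in [9]. The Cauchy argument in Step 1 is standard for nested convex sets. Kimura and Takahashi [11] already proved convergence of shrinking projections before identifying the limit, using Mosco convergence. Square summability of the increments appears in Bauschke and Combettes [12]. The condition $\sum\lambda_n^2=\infty$ was used by Brézis and Lions [13] for the proximal point method. The contribution here is the counterexamples, the corrected statements, and the reduction of their proof to the argument above.

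## 6. Conclusions

The main theorem of [7] does not hold as stated. Under (H), its conclusion does hold once the cuts are corrected and retained and $\sum\lambda_n^2=\infty$, with no summability assumption on the inertial terms. The cyclic version holds when the series diverges along each residue class modulo $N$. Example 2 shows that $\sum\lambda_n=\infty$ is necessary for the corrected parallel algorithm to converge to a solution on all problems. We have not decided whether this weaker condition is also sufficient.
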